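\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\renewcommand{\S}{\mathcal S}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pun}{\mathrm{pun}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\eps}{\varepsilon}

\title{The Alternating Reference Is Not Always Optimal for\\
Single-Deletion Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reference-based DNA synthesis, all strands are subsequences of one
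reference, whose length $T$ is the synthesis time. The alternating
reference has the largest possible number $L_q(n,T)$ of length-$n$
subsequences. We ask whether it also synthesizes the largest
single-deletion correcting code. For every $q\geq3$ we show that this can
fail by a constant factor, and that a better reference is obtained by
omitting a bounded number of symbols from the alternating sequence.

For fixed $q\geq3$ and $k=T-n$ with $k\to\infty$ and $k=o(n)$, we determine
both optima asymptotically. The best reference gives
$(1+o(1))L_q(n,T)/n$ codewords. The alternating reference gives
asymptotically the fraction $(1+(q-2)e^{-\nu})/(q-1)$ of this, where
$\nu=(q-1)k^{q-1}/n^{q-2}$. In this range it therefore loses a factor of
three for DNA once $k/n^{2/3}\to\infty$.

The loss persists at a fixed code rate $R>0$ in three cases: for each
$q\geq3$ when $R$ is small, for DNA when $R\leq0.73$, and for each $R<1$
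when $q$ is large. In these cases the minimum synthesis time is not attained
by the alternating reference for a positive proportion of the lengths $n$.
For fixed $R\in(0,1)$, as first $n$ and then $q$ tend to infinity, the
alternating reference needs $(1+o(1))(1-R)q^R\ln q/e$ more cycles than the
best one.
\end{abstract}

\section{Introduction}
Writing is the expensive step in DNA data storage, and the written strands
are subject to deletions. A code for this medium should therefore be quick
to synthesize and should correct deletions.

An array-based synthesizer offers the symbols of a reference sequence one at
a time, and each strand accepts or skips the offered symbol. The strands that
can be produced are the subsequences of the reference, and the synthesis time
is its length. The designer chooses both the code and the reference.

Without error correction, the choice of reference is well understood.
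Hirschberg and Regnier \cite{HR} proved that no $q$-ary sequence of length
$T$ has more length-$n$ subsequences than the alternating sequence
$01\cdots(q-1)01\cdots$. We denote this maximum by $L_q(n,T)$.
Lenz et al.\ \cite{Lenz} deduced that the alternating reference maximizes the
information written per cycle. Its asymptotic optimality for one batch of
random strands was shown by Makarychev et al.\ \cite{MRRY}, and under a
homopolymer constraint by Elishco and Huleihel \cite{EH}.

Work on deletion correction has kept the same reference. Chrisnata et al.\
\cite{CKP} intersected its subsequences with Tenengolts codes \cite{Ten} and
obtained quaternary codes of size at least $L_4(n,T)/(4n)$. Lu et al.\
\cite{Lu} studied the deletions caused by failed cycles of this reference.
The closest work to ours is that of Li, Yu, and Ge \cite{LYG}, who defined
the minimum synthesis time $\tau_q^{\del}(n,M)$ of a single-deletion
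correcting code of size $M$ as a minimum over \emph{all} references. For
$q\geq3$ and a fixed rate in $(0,1)$, they determined it up to $O(1)$. Their
codes lie in the alternating reference and have size at least
$L_q(n,T)/(qn)$.

In this paper, we ask whether the minimum over references matters. Does the
reference with the most subsequences also contain the largest single-deletion
correcting code? We know of no earlier treatment of this question. The answer
is negative for every $q\geq3$, and our results fall into three cases.

\begin{enumerate}
\item[(i)] Let $q$ be fixed and let $k=T-n$ satisfy $k\to\infty$ and
$k=o(n)$, so that codes have subexponential size. The largest code over all
references has size $(1+o(1))L_q(n,T)/n$. We also find the asymptotic size of
the largest code in the alternating reference. The two agree if and only if
$k=o(n^{(q-2)/(q-1)})$, and their ratio tends to $q-1$ when
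$k/n^{(q-2)/(q-1)}\to\infty$.

\item[(ii)] Let $q$ and the rate $R\in(0,1)$ be fixed. We construct codes
that are asymptotically at least $G_q(R)$ times as large as \emph{every} code
in the alternating reference of the same length. The explicit factor $G_q(R)$
tends to $q-1$ as $R\to0$, and this limit is best possible. For DNA,
$G_4(R)>1$ whenever $R\leq0.73$, and $G_4(1/2)>1.78$.

\item[(iii)] Let $R\in(0,1)$ be fixed, and let first $n$ and then $q$ tend to
infinity. Our codes are then asymptotically optimal among all references.
They gain a factor $(e+o(1))q^{1-R}$ in size, or
$(1+o(1))(1-R)q^R\ln q/e$ cycles in time.
\end{enumerate}

The weakness of the alternating reference is its periodicity. An insertion
can delay the rest of a strand by a full period, and a distant deletion can
cancel the delay. This produces large sets of mutually confusable strands.
If a symbol of the reference is omitted, a delayed strand may need the
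missing cycle, and these sets break into smaller ones.

Several ingredients are borrowed. Our checksum is the sum of the cycles used
by a strand. It is a checksum of differential VT type \cite{Ten,NCS}, and it
is also the checksum of Graham and Sloane \cite{GS} for constant-weight
codes. Keeping every second level in order to reduce the modulus is an idea
of Cullina et al.\ \cite{CKK}, who applied it to the Hamming weight. Our
upper bounds use the coupling behind the stochastic domination in
\cite{MRRY} and a weighted packing argument in the manner of \cite{KK}.

Section \ref{sec:pre} sets up the problem and proves finite-length bounds.
Section \ref{sec:main} states the asymptotic results, Section
\ref{sec:proof} proves them, and Section \ref{sec:con} lists what remains
open.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Throughout, $q\geq3$, $\Sigma_q=\{0,\ldots,q-1\}$, and $[n]=\{1,\ldots,n\}$.
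The set of length-$n$ subsequences of $\S$ is $\Sub_n(\S)$. The $t$th symbol
of the infinite alternating sequence $\A_q$ is $(t-1)\bmod q$. Its prefix of
length $T$ is $\A_{q,T}$, and $L_q(n,T)\triangleq|\Sub_n(\A_{q,T})|$.

A set $\C\subseteq\Sigma_q^n$ is a \emph{single-deletion correcting code},
or simply a \emph{code}, if no two of its members share a subsequence of
length $n-1$. Two codewords then share no supersequence of length $n+1$
either. Two deletions from a sequence give the same result exactly when they
occur in the same run \cite{Lev}. We write $f\sim g$ if $f/g\to1$. Unless
stated otherwise, limits are taken as $n\to\infty$ with $q$ fixed.

\subsection{Problem Formulation}
\begin{definition}
Let $M_q^{\alt}(n,T)$ be the largest size of a code in $\Sub_n(\A_{q,T})$.
Let $M_q^{\opt}(n,T)$ be the largest size of a code in $\Sub_n(\S)$ over all
$\S\in\Sigma_q^T$. We denote by $\tau_q(n,M)$, $\tau_q^{\alt}(n,M)$, and
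$\tau_q^{\del}(n,M)$ the least $T$ for which $L_q(n,T)$, $M_q^{\alt}(n,T)$,
and $M_q^{\opt}(n,T)$, respectively, is at least $M$.
\end{definition}

The times $\tau_q$ and $\tau_q^{\del}$ are those of \cite{LYG}. All three
sizes are nondecreasing in $T$. We compare $M_q^{\opt}$ with $M_q^{\alt}$,
and $\tau_q^{\del}$ with $\tau_q^{\alt}$.

\subsection{Tools and Basic Results}
\subsubsection{Times, Co-times, and Levels}
\begin{definition}
Fix $T$. For a sequence $\bm x$ of any length $n$, put $x_0=q-1$ and
$x_{n+1}=T\bmod q$. For $i\in[n+1]$, let $w_i\in[q]$ be congruent to
$x_i-x_{i-1}$ modulo $q$. We call $\bm w=(w_1,\ldots,w_{n+1})$ the
\emph{extended interval vector} of $\bm x$. The \emph{times},
\emph{co-times}, \emph{level}, and \emph{checksum} of $\bm x$ are
\[
t_i\triangleq\sum_{j\leq i}w_j,\qquad c_i\triangleq qi-t_i,\qquad
\ell(\bm x)\triangleq\frac{T+1-t_{n+1}}q,\qquad
\sigma(\bm x)\triangleq\sum_{i=1}^n t_i,
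\]
where $0\leq i\leq n+1$.
\end{definition}

The times are increasing, the co-times are nondecreasing, and either list
determines $\bm x$. Every vector in $[q]^{n+1}$ whose sum is congruent to
$T+1$ modulo $q$ arises from exactly one $\bm x$.

The leftmost embedding of $\bm x$ in $\A_q$ uses the positions
$t_1,\ldots,t_n$ \cite{Lenz}. Hence $L_q(n,T)$ counts the vectors in $[q]^n$
with sum at most $T$. Since $t_{n+1}$ is the least integer above $t_n$ that is
congruent to $T+1$, the level is an integer, and
\begin{equation}\label{eq:level}
\ell(\bm x)\geq j\iff \bm x\in\Sub_n(\A_{q,T-qj}).
\end{equation}

We call the deletion of $x_i$ \emph{light} if $w_i+w_{i+1}\leq q$, and
\emph{heavy} otherwise. Equivalently, it is heavy if
$c_{i+1}-c_{i-1}\leq q-1$.

\begin{lemma}\label{lem:del}
A light deletion of $x_i$ removes $t_i$ from the list of times and preserves
the level. A heavy deletion of $x_i$ removes $c_i$ from the list of co-times
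and raises the level by one.
\end{lemma}
\begin{proof}
A light deletion replaces $w_i,w_{i+1}$ by their sum. A heavy deletion
replaces them by $w_i+w_{i+1}-q$. It therefore lowers the last time by $q$
and replaces the co-time increments $q-w_i,q-w_{i+1}$ by their sum.
\end{proof}

For example, let $q=4$ and $T=8$. The sequence $0213$ has times $1,3,6,8,9$
and co-times $3,5,6,8,11$. A light deletion gives $213$, with times
$3,6,8,9$. A heavy deletion gives $013$, with co-times $3,6,8,11$.

\begin{lemma}\label{lem:conf}
Let $\bm x\neq\bm x'$ in $\Sub_n(\A_{q,T})$ have even levels and a common
subsequence $\bm y$ of length $n-1$. After possibly exchanging $\bm x$ and
$\bm x'$, one of the following holds.
\begin{enumerate}
\item[(i)] Both deletions are light, and $0<\sigma(\bm x)-\sigma(\bm x')<T$.
\item[(ii)] Both deletions are heavy, and $\sigma(\bm x)-\sigma(\bm x')=u'-u$
for some integers $0\leq u<u'\leq c'_{n+1}$. Moreover,
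$t'_l+q\in\{t_1,\ldots,t_n\}$ whenever $u<c'_l<u'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both levels lie in $\{\ell(\bm y)-1,\ell(\bm y)\}$ and are even. So they are
equal, and the two deletions are of the same kind. If both are light, the
times of $\bm x$ and $\bm x'$ are obtained by adding two different elements of
$[T]$ to those of $\bm y$. This gives (i).

If both are heavy, the co-times of $\bm x$ and $\bm x'$ are obtained by adding
different values $u$ and $u'$ to those of $\bm y$. Assume $u<u'$. Since
$\sigma(\bm x)=q\binom{n+1}2-\sum_{i=1}^nc_i$, the checksums differ by $u'-u$.
Let $u<c'_l<u'$. Then $l\leq n-1$, and $c'_l$ is the $l$th co-time of $\bm y$
and the $(l+1)$th co-time of $\bm x$. The equation $c_{l+1}=c'_l$ says that
$t_{l+1}=t'_l+q$.
\end{proof}

\subsubsection{Punctured References}
For $F\subseteq[T]$, the \emph{punctured reference} $\A_{q,T}\setminus F$ is
obtained from $\A_{q,T}$ by omitting the positions in $F$. It has length
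$T-|F|$. An index $l\in[n]$ is an \emph{anchor} of $\bm x$ if $t_l+q\in F$.
Thus a symbol at an anchor cannot be delayed by one period.

\begin{definition}\label{def:G}
For an integer $m\geq T$, let $\G(T,F,m)$ be the set of
$\bm x\in\Sub_n(\A_{q,T})$ such that
\begin{enumerate}
\item[(a)] $\ell(\bm x)$ is even;
\item[(b)] none of $t_1,\ldots,t_n$ belongs to $F$;
\item[(c)] for each integer $u$ with $0\leq u\leq c_{n+1}-m$, some anchor $l$
satisfies $u<c_l<u+m$.
\end{enumerate}
\end{definition}

\subsubsection{Rank Vectors}
Let $\S\in\Sigma_q^T$ be arbitrary, and append $\A_q$ to it. Let
$e_1<\cdots<e_n$ be the leftmost embedding of $\bm x\in\Sigma_q^n$ in the
resulting sequence, and put $e_0=0$. Let $\omega_i$ be the number of distinct
symbols in the positions $e_{i-1}+1,\ldots,e_i$. We call $\bm\omega$ the
\emph{rank vector} of $\bm x$.

The symbol $x_i$ is the $\omega_i$th distinct symbol to appear after position
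$e_{i-1}$. Hence $\bm x\mapsto\bm\omega$ is a bijection from $\Sigma_q^n$ to
$[q]^n$. If $\bm x\in\Sub_n(\S)$, then $\sum_i\omega_i\leq e_n\leq T$. This
recovers the bound $|\Sub_n(\S)|\leq L_q(n,T)$ of \cite{HR}.

\subsection{Finite-Length Bounds on $M_q^{\opt}(n,T)$}
\begin{theorem}\label{the:finite}
The following bounds hold.
\begin{enumerate}
\item[(i)] If $F\subseteq[T]$ and $m\geq T$, then $\A_{q,T}\setminus F$
synthesizes a code of size at least $|\G(T,F,m)|/m$.
\item[(ii)] If $1\leq j<T-n$, then
\[
M_q^{\opt}(n,T)\leq L_q(n,T-j)+\frac{L_q(n+1,T)}{T-n-j}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For part (i), condition (b) shows that the punctured reference synthesizes
all of $\G(T,F,m)$. Suppose that two members share a subsequence of length
$n-1$, and apply Lemma \ref{lem:conf}. In the light case, their checksums
differ by a positive amount less than $m$. In the heavy case, condition (b)
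for $\bm x$ shows that no anchor $l$ of $\bm x'$ has $u<c'_l<u'$. Condition
(c) for $\bm x'$ then gives $0<u'-u<m$. Thus each residue class of $\sigma$
modulo $m$ in $\G(T,F,m)$ is a code, and we take the largest one.

For part (ii), let $\C\subseteq\Sub_n(\S)$ be a code. At most $L_q(n,T-j)$
codewords have $\sum_i\omega_i\leq T-j$. Consider any other codeword $\bm x$.
Strictly between $e_{i-1}$ and $e_i$, the reference contains $\omega_i-1$
distinct symbols, none equal to $x_i$. Inserting one of them before $x_i$
gives a member of $\Sub_{n+1}(\S)$ that first differs from $\bm x$ in position
$i$. This yields $\sum_i(\omega_i-1)>T-n-j$ distinct supersequences. Different
codewords share none of them, and $|\Sub_{n+1}(\S)|\leq L_q(n+1,T)$.
\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Probabilistic Tools for Estimating $L_q(n,T)$}
For $z\in[0,1)$, consider the tilted distribution
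\[
p_j\triangleq\frac{z^{j-1}}{1+z+\cdots+z^{q-1}},\qquad j\in[q].
\]
Let $\gamma$ be its mean, $v$ its variance, and $R\ln q$ its entropy in nats.
Put
\[
\phi\triangleq z+\cdots+z^q,\qquad
\kappa\triangleq1-\frac{qp_q}{\gamma}
=\frac{\sum_{j=1}^{q-1}jz^{j-1}}{\sum_{j=1}^{q}jz^{j-1}}.
\]
The last expression gives
\begin{equation}\label{eq:kappa}
1-1/\gamma=z\kappa .
\end{equation}
For $z>0$ we write $\theta\triangleq\ln z$. Then $p_j=z^j/\phi$ and
$R\ln q=\ln\phi-\gamma\ln z$. As a function of $\gamma$, this entropy is
denoted by $g(\gamma)$, and $g'(\gamma)=|\theta|$.

As $z$ increases from $0$ to $1$, the mean $\gamma$ increases from $1$ to
$(q+1)/2$ and $R$ increases from $0$ to $1$. Hence $R$ determines all these
parameters. Our $\gamma$ and $\theta$ are $\gamma_{q,R}$ and $\theta_{q,R}$ of
\cite{LYG}. We use the following estimate of Bahadur--Rao type.

\begin{lemma}[{\cite[Lemma 24(i)]{LYG}}]\label{lem:BR}
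Let $T/n$ stay in a compact subinterval of $(1,(q+1)/2)$. Let
$z_n,\phi_n,v_n$ be the parameters of the tilted distribution with mean $T/n$.
Then $e^{ng(T/n)}=\phi_n^nz_n^{-T}$, and, uniformly in $T$,
\[
L_q(n,T)=\frac{(1+O(n^{-1/2}))\,e^{ng(T/n)}}{(1-z_n)\sqrt{2\pi nv_n}} .
\]
\end{lemma}

\subsection{Codes of Subexponential Size}
Our first theorem determines both optima when the reference is only slightly
longer than the strands.

\begin{theorem}\label{the:zero}
Let $q\geq3$ be fixed and let $T=n+k$, where $k\to\infty$ and $k=o(n)$. Put
$\nu\triangleq(q-1)k^{q-1}/n^{q-2}$. Then
\begin{align}
M_q^{\opt}(n,T)&\sim\frac{L_q(n,T)}n,\label{eq:zopt}\\
M_q^{\alt}(n,T)&\sim\frac{1+(q-2)e^{-\nu}}{q-1}\cdot\frac{L_q(n,T)}n.
\label{eq:zalt}
\end{align}
The size in \eqref{eq:zopt} is attained asymptotically by omitting $q-2$
symbols from $\A_{q,T+q-2}$.
\end{theorem}

For DNA the threshold is at $k$ of order $n^{2/3}$. Above it, omitting two
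symbols, near one third and two thirds of the reference, asymptotically
triples the largest code at the same synthesis time. In terms of time,
correcting one deletion costs as much as multiplying the code size by
$(1+o(1))n$.

\begin{corollary}\label{cor:zero}
Let $q\geq3$ and $\delta\in(0,1)$ be fixed. If $\ln M_n=o(n)$ and
$\ln M_n/\ln n\to\infty$, then, for all sufficiently large $n$,
\[
\tau_q\bigl(n,(1-\delta)nM_n\bigr)\leq\tau_q^{\del}(n,M_n)
\leq\tau_q\bigl(n,(1+\delta)nM_n\bigr),
\]
and the two bounds differ by at most one.
\end{corollary}

\subsection{Codes of Positive Rate}
For $R\in(0,1)$, define
\begin{gather*}
\beta_{\alt}\triangleq(1+z^q)(q-\gamma),\qquad
\beta_{\low}\triangleq\max\Bigl\{\frac{\gamma-1}{\phi},\ \phi-z\Bigr\},\\
\beta_{\pun}\triangleq\min_{h\in[q],\,K\geq1}
\frac{(1+z^q)\max\{\gamma,(q-\gamma)/h\}}{[\kappa^K(1-z^K)]^{h-1}}.
\end{gather*}
The integers $h$ and $K$ describe a reference that is divided into $h$ parts,
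with $K$ symbols omitted near each dividing point.

\begin{theorem}\label{the:fix}
Let $q\geq3$ and $R\in(0,1)$ be fixed, and let $T/n\to\gamma$. Then
\begin{gather}
(1-o(1))\frac{L_q(n,T)}{\beta_{\pun}n}\leq M_q^{\opt}(n,T)
\leq(1+o(1))\frac{L_q(n,T)}{\beta_{\low}n},\label{eq:popt}\\
M_q^{\alt}(n,T)\leq(1+o(1))\frac{L_q(n,T)}{\beta_{\alt}n},\label{eq:palt}
\end{gather}
with asymptotic equality in \eqref{eq:palt} if $\gamma\leq q/2$. Consequently,
\[
\liminf_{n\to\infty}\frac{M_q^{\opt}(n,T)}{M_q^{\alt}(n,T)}\geq
G_q(R)\triangleq\frac{\beta_{\alt}}{\beta_{\pun}}
=\max_{h,K}\ \min\Bigl\{h,\frac{q-\gamma}{\gamma}\Bigr\}
\bigl[\kappa^K(1-z^K)\bigr]^{h-1}.
\]
\end{theorem}

The next theorem gives ranges in which $G_q(R)>1$. It also shows that the two
bounds in \eqref{eq:popt} meet in the limits of low rate and of large
alphabet.

\begin{theorem}\label{the:gain}
For each $q\geq3$, the function $G_q$ is nonincreasing. Moreover, the
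following results hold.
\begin{enumerate}
\item[(i)] For fixed $q$ and $R\to0$, we have $\beta_{\pun}\to1$,
$\beta_{\low}\to1$, and $G_q(R)\to q-1$.
\item[(ii)] We have $G_3(R)>1$ for $0<R\leq0.59$, and $G_4(R)>1$ for
$0<R\leq0.73$.
\item[(iii)] For fixed $R\in(0,1)$ and $q\to\infty$, we have
\[
\beta_{\pun}\sim\beta_{\low}\sim\gamma\sim\frac1{|\theta|}\sim\frac{q^R}e,
\qquad G_q(R)\sim eq^{1-R}.
\]
\end{enumerate}
\end{theorem}

Table \ref{tab:dna} lists values for DNA. On the same scale, the
constructions of \cite{CKP,LYG} guarantee $\beta=4$.

\begin{table}[ht]
\caption{Rounded values for $q=4$. The last two columns are evaluated at the
listed pair $(h,K)$.}
\label{tab:dna}
\centering
\begin{tabular}{cccccccc}
\toprule
$z$&$R$&$\gamma$&$\beta_{\low}$&$\beta_{\alt}$&$(h,K)$&$\beta_{\pun}$&gain\\
\midrule
0.10&0.260&1.111&0.996&2.890&(3,3)&1.135&2.546\\
0.24&0.507&1.302&0.961&2.706&(2,3)&1.515&1.787\\
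0.33&0.636&1.445&0.913&2.586&(2,3)&1.870&1.383\\
0.41&0.732&1.579&0.857&2.490&(2,2)&2.442&1.020\\
\bottomrule
\end{tabular}
\end{table}

We now turn to the code sizes of \cite[Theorem 17]{LYG}. Let
$M_n=\lfloor Aq^{Rn}\rfloor$, and define
\[
T_n(\beta)\triangleq\gamma n+\frac{3\ln n}{2|\theta|}
+\frac{\ln\bigl(\beta A(1-z)\sqrt{2\pi v}\bigr)}{|\theta|}.
\]

\begin{corollary}\label{cor:time}
Let $q\geq3$, $R\in(0,1)$, and $A,\delta>0$ be fixed.
\begin{enumerate}
\item[(i)] For all sufficiently large $n$,
\[
\lceil T_n(\beta_{\low})-\delta\rceil\leq\tau_q^{\del}(n,M_n)
\leq\lceil T_n(\beta_{\pun})+\delta\rceil,\qquad
\tau_q^{\alt}(n,M_n)\geq\lceil T_n(\beta_{\alt})-\delta\rceil .
\]
\item[(ii)] If $G_q(R)>1$, then $\tau_q^{\del}(n,M_n)<\tau_q^{\alt}(n,M_n)$ on
a set of lengths $n$ of positive lower density.
\item[(iii)] The lower and upper limits in $n$ of
$\tau_q^{\alt}(n,M_n)-\tau_q^{\del}(n,M_n)$ are both asymptotic to
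$(1-R)q^R\ln q/e$ as $q\to\infty$.
\end{enumerate}
\end{corollary}

\section{Proofs of the Main Results}\label{sec:proof}
We write $L=L_q(n,T)$ and $k=T-n$, and we treat two regimes together.
\begin{itemize}
\item In the \emph{positive-rate regime}, $T/n\to\gamma\in(1,(q+1)/2)$.
\item In the \emph{zero-rate regime}, $k\to\infty$ and $k=o(n)$. Here we take
$z=0$, so that $p_1=\gamma=\kappa=1$.
\end{itemize}
The \emph{excess} of a vector with entries $w_i\in[q]$ is $\sum_i(w_i-1)$. Let
$N(d,s)$ be the number of vectors in $[q]^d$ with excess $s$.

\begin{lemma}\label{lem:ratio}
Let $i,j$ be fixed integers.
\begin{enumerate}
\item[(i)] In the positive-rate regime, $L_q(n+i,T+j)\sim\phi^iz^{-j}L$. Let
$\Prob_n$ be the product of $n$ tilted distributions with parameter $z_n$.
Uniformly over $s\geq0$ and sets $\B\subseteq[q]^n$ of vectors with sum at
most $T-s$,
\begin{equation}\label{eq:transfer}
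|\B|=O\bigl(\sqrt n\,z_n^s\,\Prob_n(\B)\,L\bigr).
\end{equation}
\item[(ii)] In the zero-rate regime, $N(n+i,k+j)\sim(n/k)^jL$ and
$L_q(n+i,T+j)\sim(n/k)^{j-i}L$.
\item[(iii)] In both regimes, $L_q(n,T-\lceil\sqrt k\rceil)=o(L/n)$, and the
proportion of $\Sub_n(\A_{q,T})$ at even levels tends to $1/(1+z^q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part (i), the partial derivatives of $ng(T/n)$ in $n$ and $T$ tend to
$\ln\phi$ and $-\ln z$. The first claim follows from Lemma \ref{lem:BR}. Each
vector in $\B$ has probability at least $z_n^{T-s}\phi_n^{-n}$, and
$\phi_n^nz_n^{-T}=O(\sqrt nL)$ by the same lemma. This proves
\eqref{eq:transfer}.

For part (ii), pair each vector $\bm w$ of excess $s$ with the vectors
$\bm w'$ obtained by lowering one entry $w_l$ by one. Give this pair the
weight $w_l-1=w'_l$. Summing the weights in two ways gives
\[
sN(d,s)=\sum_{\bm w'}\ \sum_{l:\,w'_l<q}w'_l ,
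\]
where $\bm w'$ ranges over the vectors of excess $s-1$. The inner sum lies
between $d-s$ and $d+s$. Also, a uniform vector of excess $s$ has first entry
$1$ with probability at least $1-s/d$. Hence, for $1\leq s<d$,
\begin{equation}\label{eq:N}
\frac s{d+s}\leq\frac{N(d,s-1)}{N(d,s)}\leq\frac s{d-s},\qquad
1-\frac sd\leq\frac{N(d-1,s)}{N(d,s)}\leq1 .
\end{equation}
It follows that $L=\sum_{s\leq k}N(n,s)\sim N(n,k)$, and likewise
$L_q(n+i,T+j)\sim N(n+i,k+j-i)$. Repeated use of \eqref{eq:N} gives part (ii).

For part (iii), put $s=\lceil\sqrt k\rceil$. At positive rate, the first claim
follows from \eqref{eq:transfer}. At zero rate, \eqref{eq:N} gives
$L_q(n,T-s)\leq(k/(n-k))^sL$. The factor is at most $(2/\sqrt n)^s$ if
$k\leq\sqrt n$, and at most $2^{-n^{1/4}}$ otherwise. Both are $o(1/n)$,
because $s\to\infty$. Finally, by \eqref{eq:level} and parts (i) and (ii), the
proportion at levels $j$ and above tends to $z^{qj}$ for each $j\geq1$. The
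level is therefore asymptotically geometric, and it is even with limiting
probability $1/(1+z^q)$.
\end{proof}

Given $\eps_n>0$, we call $\bm x\in\Sub_n(\A_{q,T})$ \emph{typical} if
\[
\bigl|\,|\{l\leq i:(w_l,w_{l+1})=(a,b)\}|-ip_ap_b\bigr|\leq\eps_nn
\qquad\text{for all }i\in[n]\text{ and }a,b\in[q].
\]

\begin{lemma}\label{lem:typ}
In both regimes there is a sequence $\eps_n\to0$, with $\eps_n\geq n^{-1/3}$,
for which only $o(L/n)$ members of $\Sub_n(\A_{q,T})$ are not typical.
\end{lemma}
\begin{proof}
At zero rate, at most $k$ entries of $\bm w$ differ from $1$, so every sequence
is typical once $\eps_n\geq2k/n$. At positive rate, ignore the pair with $l=n$,
which changes each count by at most one. Changing one of $w_1,\ldots,w_n$
changes each count by at most two. By the bounded differences inequality and a
union bound, all counts are within $n^{2/3}$ of their means except on a set of
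$\Prob_n$-probability $e^{-\Omega(n^{1/3})}$. The claim follows from
\eqref{eq:transfer} and $z_n\to z$.
\end{proof}

\subsection{Proof of Theorem \ref{the:fix}}
We begin with the construction, which also covers the zero-rate regime.

\begin{lemma}\label{lem:con}
Fix $h,K\geq1$ and put $D=K(h-1)$. In both regimes there is a set
$F\subseteq[T+D]$ of size $D$ such that the length-$T$ reference
$\A_{q,T+D}\setminus F$ synthesizes a code of size at least
\[
(1-o(1))\frac{[\kappa^K(1-z^K)]^{h-1}}{(1+z^q)\max\{\gamma,(q-\gamma)/h\}}
\cdot\frac Ln .
\]
\end{lemma}
\begin{proof}
We insert $D$ unused cycles at random places into the embeddings of typical
sequences, and we take these cycles as $F$.

\emph{Choosing the places.} Let $\mathcal E$ be the set of typical sequences of
even level. By Lemmas \ref{lem:ratio} and \ref{lem:typ},
$|\mathcal E|\sim L/(1+z^q)$. All estimates below are uniform over
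$\bm x\in\mathcal E$. Typicality gives
\begin{equation}\label{eq:lin}
t_i=\gamma i+O(\eps_nn),\qquad c_i=(q-\gamma)i+O(\eps_nn)
\qquad(0\leq i\leq n+1).
\end{equation}
Put $\Lambda=\lfloor\sqrt{\eps_n}\,n\rfloor$. For $j\in[h-1]$, let the window
$W_j$ consist of the $\Lambda$ integers following $\lfloor jT/h\rfloor$. For
large $n$, all windows lie between $q$ and $t_n$. We call $s\in W_j$
\emph{free} if the index $i$ with $t_{i-1}\leq s<t_i$ has $w_i<q$. We call it a
\emph{hit} if $s-q+1\in\{t_1,\ldots,t_n\}$.

By \eqref{eq:lin}, the indices $i$ with $t_i\in W_j$ form an interval of length
$\Lambda/\gamma+O(\eps_nn)$. By typicality, $p_q\Lambda/\gamma+O(\eps_nn)$ of
them have $w_i=q$. Each such index accounts for $q$ points that are not free.
Since $\eps_nn=o(\Lambda)$, the proportion of free points in $W_j$ is
$\kappa+o(1)$. The proportion of points that are not hits is
$1-1/\gamma+o(1)$, which equals $z\kappa+o(1)$ by \eqref{eq:kappa}.

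Choose $K$ points, called \emph{cuts}, from each window, all independently and
uniformly. Call $\bm x$ \emph{good} if every cut is free and every window has a
cut that is a hit. In one window, all cuts are free with probability
$\kappa^K+o(1)$, and none is a hit with probability $(z\kappa)^K+o(1)$. Thus
$\bm x$ is good with probability at least
\[
[\kappa^K(1-z^K)]^{h-1}-o(1).
\]
With probability $1-o(1)$, any two cuts differ by at least $q$. By averaging,
we can fix cuts with this property for which at least
$([\kappa^K(1-z^K)]^{h-1}-o(1))|\mathcal E|$ sequences are good.

\emph{Inserting the cycles.} Define
\[
\pi(t)\triangleq t+|\{\text{cuts }s:s<t\}|,\qquad
F\triangleq\{\pi(s)+1:s\text{ is a cut}\}.
\]
The map $\pi$ is strictly increasing and its image avoids $F$. Let $\bm x$ be
good. Each interval $[t_{i-1},t_i)$ contains at most one cut, and it contains
none if $w_i=q$. Hence $\pi(t_i)-\pi(t_{i-1})\in[q]$ for all $i\in[n+1]$.
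Moreover, $\pi(t_{n+1})=t_{n+1}+D$. The numbers $\pi(t_i)$ are therefore the
times, with respect to $T+D$, of a sequence $\tilde{\bm x}$ of the same level
as $\bm x$. The map $\bm x\mapsto\tilde{\bm x}$ is injective, and
$\tilde{\bm x}$ satisfies (a) and (b) of Definition \ref{def:G}.

\emph{Locating the anchors.} Let the cut $s\in W_j$ be a hit, with
$t_l=s-q+1$. No cut lies in $[t_l,s)$, so $\pi(t_l)+q=\pi(s)+1\in F$. Thus $l$
is an anchor of $\tilde{\bm x}$. By \eqref{eq:lin}, we have $l=jn/h+o(n)$, and
the co-time of $\tilde{\bm x}$ at $l$ is $(q-\gamma)jn/h+o(n)$. The last
co-time of $\tilde{\bm x}$ is $(q-\gamma)n+o(n)$. So the anchors divide the
range of co-times into pieces of length at most $(q-\gamma)n/h+o(n)$.

Consequently, there is an integer
\[
m=\bigl(\max\{\gamma,(q-\gamma)/h\}+o(1)\bigr)n,\qquad m\geq T+D,
\]
such that $\tilde{\bm x}\in\G(T+D,F,m)$ for every good $\bm x$. Theorem
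\ref{the:finite}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:fix}]
Lemma \ref{lem:con} gives the lower bound in \eqref{eq:popt}. For $h=1$ its
reference is $\A_{q,T}$, so it also gives the reverse of \eqref{eq:palt} when
$\gamma\leq q/2$.

We next prove the upper bound in \eqref{eq:popt}. Theorem \ref{the:finite}(ii)
with $j=\lceil\sqrt k\rceil$ and Lemma \ref{lem:ratio} give
\[
M_q^{\opt}(n,T)\leq(1+o(1))\frac{\phi L}{(\gamma-1)n}.
\]
For the other term of $\beta_{\low}$, fix $\S$ and draw a rank vector from
$\Prob_n$. Given $\omega_1,\ldots,\omega_{i-1}$, exactly one value of
$\omega_i$ makes $x_i=x_{i-1}$, and its probability is at most $p_1+o(1)$. By
Azuma's inequality and \eqref{eq:transfer}, all but $o(L/n)$ members of
$\Sub_n(\S)$ have at least $(1-p_1-o(1))n$ runs, uniformly in $\S$. The
single-deletion balls of a code are disjoint subsets of $\Sub_{n-1}(\S)$, which
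has at most $L_q(n-1,T)\sim L/\phi$ members. Since $\phi(1-p_1)=\phi-z$, the
code has size at most $(1+o(1))L/((\phi-z)n)$.

It remains to prove \eqref{eq:palt}. The indices $i\in[n]$ with $w_i<q$ begin
different runs, so their deletions give different sequences. A typical sequence
therefore has at least $(\rho_0-o(1))n$ distinct light deletions and at least
$(\rho_1-o(1))n$ distinct heavy deletions, where
\begin{align*}
\rho_0&\triangleq\sum_{a+b\leq q}p_ap_b
=\frac1{\phi^2}\sum_{s=1}^q(s-1)z^s,\\
\rho_1&\triangleq\sum_{a<q,\ a+b>q}p_ap_b
=\frac1{\phi^2}\sum_{s=1}^q(q-s)z^{q+s}=\frac{z^q(q-\gamma)}{\phi}.
\end{align*}
Replacing $s$ by $q+1-s$ gives
$\phi^2\rho_1=\sum_s(s-1)z^{2q+1-s}\leq\phi^2\rho_0$.

Let $\C\subseteq\Sub_n(\A_{q,T})$ be a code. Apply heavy deletions to its
typical members of even level, and light deletions to those of odd level. By
Lemma \ref{lem:del}, each typical codeword yields at least $(\rho_1-o(1))n$
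sequences of \emph{odd} level in $\Sub_{n-1}(\A_{q,T})$. By Lemma
\ref{lem:ratio}, the number of such sequences is asymptotic to
$z^qL/((1+z^q)\phi)$. Hence
\[
|\C|\leq(1+o(1))\frac{z^qL}{(1+z^q)\phi\rho_1n}+o(L/n)
=(1+o(1))\frac L{\beta_{\alt}n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{the:gain}}
\begin{proof}[Proof of Theorem \ref{the:gain}]
We have $1-\kappa=q/\sum_{j=1}^qjz^{j-q}$, so $\kappa$ decreases in $z$. So do
$(q-\gamma)/\gamma$ and $1-z^K$. Hence $G_q$ is nonincreasing.

For part (i), we have $z\to0$, and both $\phi$ and $\gamma-1$ equal
$z+O(z^2)$. Thus $\beta_{\low}\to1$ and $\beta_{\alt}\to q-1$. We always have
$\beta_{\pun}\geq\gamma$, and the choice $h=q-1$, $K=1$ shows that
$\beta_{\pun}\to1$.

For part (ii), take $h=K=2$ and use monotonicity. For $q=3$ and $z=0.24$, we
have $R>0.592$, $\gamma=1.6528/1.2976$, and $\kappa=1.48/1.6528$. Hence
\[
G_3(R)\geq1.355\cdot0.895^2\cdot0.9424>1.02 .
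\]
For $q=4$ and $z=0.41$, we have $R>0.731$, $\gamma=2.599984/1.647021$, and
$\kappa=2.3243/2.599984$. Hence
\[
G_4(R)\geq1.533\cdot0.893^2\cdot0.8319>1.01 .
\]

For part (iii), we use the identities
\[
R\ln q=\ln\frac1{p_1}+(\gamma-1)\ln\frac1z,\qquad
p_1=\frac{1-z}{1-z^q},\qquad
\gamma=\frac1{1-z}-\frac{qz^q}{1-z^q}.
\]
The first gives $qz^q\leq1/p_1\leq q^R$, so $z^q\to0$. The second then gives
$1-z\geq q^{-R}/2$ for large $q$, and therefore
\begin{equation}\label{eq:small}
z^q\leq\exp(-q^{1-R}/2).
\end{equation}
By the third, $(\gamma-1)\ln(1/z)\leq z\ln(1/z)/(1-z)\leq1$. Thus
$p_1\leq eq^{-R}$ and $z\to1$. It follows that $(\gamma-1)\ln(1/z)\to1$, and so
$1-z\sim p_1\sim eq^{-R}$.

Consequently $\gamma$, $\phi$, $1/|\theta|$, and $\beta_{\low}$ are all
asymptotic to $q^R/e$, and $\beta_{\alt}\sim q$. Finally, take $h=K=q$. Since
$1-\kappa\leq qz^{q-1}$, inequality \eqref{eq:small} gives
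$[\kappa^q(1-z^q)]^{q-1}\to1$. Hence $\beta_{\pun}\sim\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
For $T=\gamma n+O(\ln n)$, Taylor's formula gives
$ng(T/n)=Rn\ln q+|\theta|(T-\gamma n)+o(1)$. By Lemma \ref{lem:BR},
\[
\frac{L_q(n,T)}{\beta nM_n}\sim e^{|\theta|(T-T_n(\beta))}.
\]
Apply Theorem \ref{the:fix} at $T=\lceil T_n(\beta_{\pun})+\delta\rceil$, and
at $T=\lceil T_n(\beta)-\delta\rceil-1$ for
$\beta\in\{\beta_{\low},\beta_{\alt}\}$. Monotonicity in $T$ gives part (i).

For part (ii), choose $\delta$ with $2\delta<\ln G_q(R)/|\theta|$. The strict
inequality holds for large $n$ whenever an integer lies strictly between
$T_n(\beta_{\pun})+\delta$ and $T_n(\beta_{\alt})-\delta$. This happens when
$\gamma n+3\ln n/(2|\theta|)$ lies in a fixed nonempty open arc modulo one.

If $\gamma$ is irrational, divide the integers into blocks of a large fixed
length. On each late block, $\ln n$ is nearly constant. By Weyl's theorem, a
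fixed positive proportion of the block meets the condition. If $\gamma$ is
rational, consider the multiples of its denominator. They meet the condition
throughout the intervals $[C\lambda^i,C'\lambda^i]$, $i\geq1$, where
$\lambda=e^{2|\theta|/3}$ and $0<C<C'$ are suitable constants. In both cases
the lower density is positive.

For part (iii), we have $\gamma\leq q/2$ when $q$ is large. Equality in
\eqref{eq:palt} then gives
$\tau_q^{\alt}(n,M_n)\leq\lceil T_n(\beta_{\alt})+\delta\rceil$ for large $n$.
So both limits lie between $\ln(\beta_{\alt}/\beta_{\pun})/|\theta|-1$ and
$\ln(\beta_{\alt}/\beta_{\low})/|\theta|+1$. Now apply Theorem
\ref{the:gain}(iii).
\end{proof}

\subsection{Proof of Theorem \ref{the:zero}}
We work in the zero-rate regime. Let $\eta(\bm x)$ be the number of distinct
sequences obtained from $\bm x$ by one heavy deletion. We use three sets:
\begin{itemize}
\item $X$, the sequences of length $n$ and level $0$;
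\item $X^+$, the sequences of length $n+1$ and level $0$;
\item $Y$, the sequences of length $n-1$ and level $1$.
\end{itemize}
Their extended interval vectors have excess $k$, $k-1$, and $k+1-q$,
respectively. By Lemma \ref{lem:ratio}(ii),
\[
|X|=N(n+1,k)\sim L,\qquad |X^+|=N(n+2,k-1)\sim kL/n .
\]
It suffices to prove the theorem along subsequences on which
$\nu\to\nu_0\in[0,\infty]$, and we assume this from now on.

\begin{lemma}\label{lem:poi}
Let $\bm x$ be uniform on $X$ or on $X^+$.
\begin{enumerate}
\item[(i)] The probability that $\eta(\bm x)=0$ is $e^{-\nu}+o(1)$. If
$\nu_0=\infty$, then $\eta(\bm x)\to\infty$ in probability.
\item[(ii)] If $\nu_0<\infty$, then with probability $1-o(1)$ no four
consecutive entries of $\bm w$ have excess at least $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:ratio}(ii), a fixed number of entries of $\bm w$ take
prescribed values of excess $s$ with probability $(1+o(1))(k/n)^s$. This
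probability does not depend on their positions. The event in part (ii)
therefore fails with probability $O(n(k/n)^q)=O(\nu k/n)=o(1)$.

Let $\xi_i$ indicate that $w_i<q$ and $w_i+w_{i+1}>q$. Unless $w_1=q$, which
has probability $o(1)$, we have $\eta(\bm x)=\sum_i\xi_i$. The pairs with
$\xi_i=1$ have excess at least $q-1$, and exactly $q-1$ of them attain this
value. Thus $j$ pairwise nonadjacent indices all have $\xi_i=1$ with
probability $(1+o(1))(\nu/n)^j$.

If $\xi_i=\xi_{i+1}=1$, then $w_i\geq2$, so $(w_i,w_{i+1},w_{i+2})$ has excess
at least $q$. Consider the sets of $j$ indices that form $b<j$ maximal blocks
of consecutive integers. Different blocks involve disjoint entries, so these
sets contribute $O(n^b(k/n)^{b(q-1)+1})=o(\nu^b)$ to the $j$th factorial moment
of $\sum_i\xi_i$. That moment is therefore
\[
(1+o(1))\nu^j+o(\nu+\cdots+\nu^{j-1}).
\]
If $\nu_0<\infty$, the method of moments gives a Poisson limit with mean
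$\nu_0$. If $\nu_0=\infty$, the mean is $(1+o(1))\nu$ and the variance is
$o(\nu^2)$, so Chebyshev's inequality applies.
\end{proof}

The next lemma relates $\eta$ on $X$ to $\eta$ on $Y$. We call $\bm x$
\emph{exceptional} if three consecutive entries of $\bm w$ have sum greater
than $2q$.

\begin{lemma}\label{lem:switch}
The following results hold.
\begin{enumerate}
\item[(i)] If $\bm y$ is obtained from $\bm x\in X$ by a heavy deletion, then
$\eta(\bm y)\leq\eta(\bm x)$. The inequality is strict unless $\bm x$ is
exceptional.
\item[(ii)] For every nonnegative function $f$,
\[
(q-1)(n-2-3k)\sum_{\bm y\in Y}f(\eta(\bm y))\leq
\sum_{\bm x\in X:\ \eta(\bm x)\geq1}\eta(\bm x)f(\eta(\bm x)-1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Call a value among $c_1,\ldots,c_n$ \emph{removable} if, after one copy of it
is removed, consecutive co-times still differ by at most $q-1$. The endpoints
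$c_0$ and $c_{n+1}$ always stay in the list. By Lemma \ref{lem:del}, $\eta$
counts the removable values.

For part (i), let $\bm y$ arise by removing $u$. Restoring $u$ only subdivides
a gap, so every value that is removable for $\bm y$ is removable for $\bm x$.
If $\eta(\bm y)=\eta(\bm x)$, then $u$ is still removable for $\bm y$. In that
case $\bm x$ has $c_i=c_{i+1}=u$ and $c_{i+2}-c_{i-1}\leq q-1$ for some $i$.
This means $w_i+w_{i+1}+w_{i+2}>2q$.

For part (ii), let $\bm y\in Y$. At most $k$ of the $n$ entries of its extended
interval vector differ from $1$. So at least $n-2-3k$ indices $i$ with
$2\leq i\leq n-1$ have $w_{i-1}=w_i=w_{i+1}=1$. For such $i$, the co-times
$c_{i-2},c_{i-1},c_i,c_{i+1}$ of $\bm y$ are spaced exactly $q-1$ apart, and
neither $c_{i-1}$ nor $c_i$ is removable.

Insert one of the $q-1$ integers $u$ with $c_{i-1}<u\leq c_i$ into the list.
This gives a sequence $\bm x\in X$ whose removable values are $u$ and those of
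$\bm y$. Hence $\eta(\bm x)=\eta(\bm y)+1$. Different values $u$ give different
sequences, and each $\bm x$ arises from at most $\eta(\bm x)$ sequences
$\bm y$. Summing $f(\eta(\bm y))$ over these pairs proves the inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:zero}]
Lemma \ref{lem:con} with $h=q-1$ and $K=1$ gives a code of size at least
$(1-o(1))L/n$, using $q-2$ omissions. Theorem \ref{the:finite}(ii) with
$j=\lceil\sqrt k\rceil$ gives the matching upper bound, by Lemma
\ref{lem:ratio}(iii) and $L_q(n+1,T)\sim kL/n$. This proves \eqref{eq:zopt}.

\emph{Lower bound in \eqref{eq:zalt}.} For a residue $b$ modulo $(q-1)T$, let
\[
\C_b\triangleq\{\bm x\in X:\eta(\bm x)=0,\ \sigma(\bm x)\equiv b\bmod T\}
\cup\{\bm x\in X:\eta(\bm x)\geq1,\ \sigma(\bm x)\equiv b\bmod(q-1)T\}.
\]
All checksums in $\C_b$ agree modulo $T$, which excludes case (i) of Lemma
\ref{lem:conf}. In case (ii), both sequences have $\eta\geq1$, and their
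checksums differ by a positive amount that is at most
$q(n+1)-(T+1)<(q-1)T$. This is excluded as well, so $\C_b$ is a code. By Lemma
\ref{lem:poi}(i), its average size over $b$ is
\begin{equation}\label{eq:target}
\Bigl(e^{-\nu}+\frac{1-e^{-\nu}}{q-1}+o(1)\Bigr)\frac Ln ,
\end{equation}
which agrees with \eqref{eq:zalt}.

\emph{Upper bound in \eqref{eq:zalt}.} Let $\C\subseteq\Sub_n(\A_{q,T})$ be a
code. Its members of positive level lie in $\Sub_n(\A_{q,T-q})$. By
\eqref{eq:zopt}, there are $O(L_q(n,T-q)/n)=o(L/n)$ of them. Divide
$\C\cap X$ into the set $\C'$ where $\eta=0$ and the set $\C''$ where
$\eta\geq1$.

Splitting one entry of $\bm w$ into two positive parts turns $\bm x\in X$ into
a supersequence in $X^+$. There are exactly $k$ such splittings. Their results
are distinct, because they add different times. Splitting creates no adjacent
pair with sum greater than $q$ if there was none before, so it preserves
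$\eta=0$. Since codewords share no supersequence in $X^+$, Lemma
\ref{lem:poi}(i) gives
\[
|\C'|\leq(e^{-\nu}+o(1))\frac{|X^+|}k=(e^{-\nu}+o(1))\frac Ln .
\]

To bound $\C''$, let each $\bm x\in\C''$ give weight $1/\eta(\bm x)$ to each of
the $\eta(\bm x)$ sequences in $Y$ obtained from it by a heavy deletion. Each
codeword distributes total weight one, and each $\bm y\in Y$ receives weight
from at most one codeword.

Suppose first that $\nu_0=\infty$. By Lemma \ref{lem:switch}(i), $\bm y$
receives at most $1/\max\{1,\eta(\bm y)\}$. Lemma \ref{lem:switch}(ii) then
gives
\[
|\C''|\leq\frac{1+o(1)}{(q-1)n}\sum_{\bm x\in X}
\frac{\eta(\bm x)}{\max\{1,\eta(\bm x)-1\}}=\frac{(1+o(1))L}{(q-1)n}.
\]
The last step holds because the summands are at most two and tend to one in
probability.

Suppose next that $\nu_0<\infty$. Every splitting of an exceptional sequence
has four consecutive entries of excess at least $2q-3\geq q$. By Lemma
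\ref{lem:poi}(ii), there are $o(|X^+|/k)=o(L/n)$ exceptional codewords. From
the other codewords, $\bm y$ receives at most $1/(\eta(\bm y)+1)$. Lemma
\ref{lem:switch}(ii) with $f(s)=1/(s+1)$ gives
\[
|\C''|\leq\frac{1+o(1)}{(q-1)n}\,|\{\bm x\in X:\eta(\bm x)\geq1\}|+o(L/n)
=\Bigl(\frac{1-e^{-\nu}}{q-1}+o(1)\Bigr)\frac Ln .
\]
In both cases, $|\C|$ is at most \eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zero}]
Let $T_\pm=\tau_q(n,(1\pm\delta)nM_n)$. The bounds
$\binom nk\leq L_q(n,n+k)\leq(n+1)^k$ show that $T_\pm-n\to\infty$ and
$T_\pm-n=o(n)$. By \eqref{eq:zopt}, for large $n$,
\[
M_q^{\opt}(n,T_--1)<M_n\leq M_q^{\opt}(n,T_+).
\]
Finally, $L_q(n,T_-+1)/L_q(n,T_-)\to\infty$ by Lemma \ref{lem:ratio}(ii), so
$T_+\leq T_-+1$.
\end{proof}

\section{Conclusion}\label{sec:con}
For $q\geq3$, maximizing the number of subsequences and maximizing the size of
a single-deletion correcting code can lead to different references. When
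$T-n\to\infty$ and $T-n=o(n)$, we found both optimal code sizes asymptotically
and located the threshold at which they separate. At positive rate, the
punctured references are asymptotically optimal in the limits $R\to0$ and
$q\to\infty$.

For fixed $q$ and $R$, the saving is a bounded number of cycles, as it must be
by \cite{LYG}, and a gap remains between $\beta_{\low}$ and $\beta_{\pun}$. Our
results do not decide whether the alternating reference is optimal when
$G_q(R)\leq1$, or when $q=2$. In particular, the range $R\leq0.73$ for DNA does
not include the rate of about $0.84$ that maximizes the information per cycle.

\begin{thebibliography}{99}
\bibitem{HR} D.~S. Hirschberg and M.~Regnier, ``Tight bounds on the number of
string subsequences,'' \emph{J. Discrete Algorithms}, vol.~1, no.~1, 2000.

\bibitem{Lenz} A.~Lenz, Y.~Liu, C.~Rashtchian, P.~H. Siegel, A.~Wachter-Zeh,
and E.~Yaakobi, ``Coding for efficient DNA synthesis,'' in \emph{Proc. IEEE
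Int. Symp. Inf. Theory}, 2020.

\bibitem{MRRY} K.~Makarychev, M.~Z. R\'acz, C.~Rashtchian, and S.~Yekhanin,
``Batch optimization for DNA synthesis,'' \emph{IEEE Trans. Inf. Theory},
vol.~68, no.~11, 2022.

\bibitem{EH} O.~Elishco and W.~Huleihel, ``Optimal reference for DNA
synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{CKP} J.~Chrisnata, H.~M. Kiah, and V.~L.~P. Pham, ``Deletion
correcting codes for efficient DNA synthesis,'' arXiv:2305.07274, 2023.

\bibitem{Ten} G.~Tenengolts, ``Nonbinary codes, correcting single deletion or
insertion,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~5, 1984.

\bibitem{Lu} Z.~Lu, H.~M. Kiah, Y.~Zhang, R.~N. Grass, and E.~Yaakobi,
``Coding for synthesis defects,'' arXiv:2405.02080, 2024.

\bibitem{LYG} Y.~Li, W.~Yu, and G.~Ge, ``Minimum synthesis time for
single-deletion correcting codes of prescribed size,'' arXiv:2611.13434, 2026.

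\bibitem{NCS} T.~T. Nguyen, K.~Cai, and P.~H. Siegel, ``A new version of
$q$-ary Varshamov--Tenengolts codes with more efficient encoders: The
differential VT codes and the differential shifted VT codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{GS} R.~L. Graham and N.~J.~A. Sloane, ``Lower bounds for constant
weight codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~1, 1980.

\bibitem{CKK} D.~Cullina, A.~A. Kulkarni, and N.~Kiyavash, ``Two approaches to
the construction of deletion correcting codes: Weight partitioning and optimal
colorings,'' arXiv:1211.4056, 2012.

\bibitem{KK} A.~A. Kulkarni and N.~Kiyavash, ``Nonasymptotic upper bounds for
deletion correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8,
2013.

\bibitem{Lev} V.~I. Levenshtein, ``Binary codes capable of correcting
deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady},
vol.~10, no.~8, 1966.
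\end{thebibliography}
\end{document}
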